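# Concept Drift in Log-Concave Streams: An Uncertainty Principle and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** One path of a stationary process can look exactly like a drifting one, so drift detectors for dependent data usually assume weak dependence. We show that a shape constraint can replace this assumption. Our null hypothesis contains every real-valued stationary process with log-concave finite-dimensional laws, however strong its dependence. We ask for the smallest false alarm level $\alpha$ at which a given mean drift in standard Gaussian white noise can be confirmed from $3n$ observations. For every drift supported in the middle third, a determinant equation gives $\log(1/\alpha)$ up to a factor $O(\sqrt{\log n})$ and an additive constant. For a jump of height $\theta$ in the middle third, the exact order is $(n\theta^2)^{1/3}$ whenever this lies between $1$ and $n$. A detector that knows neither the jump nor the noise attains this order. Finally, one sequence of tests keeps its level at every horizon and consistently detects every change in the middle third between two different ergodic log-concave regimes.

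## 1 Introduction

Concept drift is a change over time in the mechanism that generates a data stream [2]. For independent observations it amounts to a failure of stationarity. Hinder, Vaquet and Hammer [1] pointed out that this link breaks when only one dependent path is available: a jump at a random time is obvious on every path and may still leave the law stationary. They also described an informal *uncertainty principle*, by which dependence limits what a finite window can reveal. Ergodicity and mixing, they observed, say little on a finite horizon.

We show that stationarity remains testable on one finite path if the law of the stream is log-concave. This is a nonparametric condition that puts no restriction on the autocovariance. The reason is geometric. A stationary law that makes one drifting path likely does the same for its time shifts. A log-concave law must then also make their convex combinations likely, and there are too many of those.

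The main result turns this into upper and lower bounds that apply to all tests. For a jump in the middle third of the horizon, in Gaussian white noise of variance $\sigma^2$, it gives the last row of the following table.

| Null hypothesis | Smallest jump detectable at level $\alpha\le 1/4$ |
|---|---|
| the known white noise | $\asymp\sigma\sqrt{\log(1/\alpha)/n}$ |
| all stationary streams | none, if $\alpha<1/(6n)$ |
| all stationary log-concave streams | $\asymp\sigma\sqrt{\log^3(1/\alpha)/n}$, if $\alpha\ge e^{-cn}$ |

Section 2 fixes the setup and discusses earlier work. Section 3 proves the uncertainty principle, first in geometric form (Section 3.1), then as a formula for transient drift (Section 3.2) and as a cube-root law (Section 3.3). Section 4 constructs detectors that need no knowledge of the drift. Section 5 concludes.

## 2 Problem Setup

A *stream* is a real-valued process $(X_t)_{t\in\mathbb Z}$. *Stationary* means that all finite-dimensional laws are shift invariant. The letters $c,C$ denote positive constants that may change from line to line. They are universal unless stated otherwise.

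### 2.1 Log-Concave Streams

**Definition 1.** A probability measure on $\mathbb R^m$ is *log-concave* if it has a density $e^{-V}$ on some affine subspace, with $V$ convex and possibly infinite. We write $\mathcal L$ for the set of stationary laws whose finite-dimensional marginals are log-concave.

Log-concavity is preserved by affine maps, products and weak limits. If $\mu$ is log-concave and $D$ is closed and convex, then

$$v\mapsto\log\mu(v+D)\quad\text{is concave} \tag{1}$$

[10, 11]. The class $\mathcal L$ contains all stationary Gaussian streams, including long-memory and non-ergodic ones. It also contains every linear process with square-summable coefficients and centered i.i.d. log-concave innovations, such as uniform, Laplace or logistic ones.

### 2.2 Tests and Evidence

We observe the stream on the horizon $\mathcal T=\{-n,\dots,2n-1\}$, where $n\ge2$. A test is a measurable map $\varphi:\mathbb R^{\mathcal T}\to[0,1]$, and its *level* is $\sup_{P\in\mathcal L}\mathbb E_P\varphi$. For a drift $f\in\mathbb R^{\mathcal T}$, let $Q_f=\mathcal N(f,I)$.

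**Definition 2.** The *evidence* of $f$ is

$$\mathcal E(f)=\sup\{\log(1/\alpha):\text{ some test of level at most }\alpha\text{ has }\mathbb E_{Q_f}\varphi\ge\tfrac12\}.$$

Tossing a coin shows that $\mathcal E(f)\ge\log2$. The tests in this definition may depend on $f$. Those of Section 4 do not.

### 2.3 A Taxonomy of Null Hypotheses

*Independent or weakly dependent noise.* The consistency check of [1] assumes independent noise. Self-normalized change point tests [6] rest on a functional limit theorem, and recent finite-sample bounds [7] rest on mixing coefficients.

*All stationary streams.* Shen and Wirjanto [5] describe paths that stationarity tests cannot tell from stationary ones. Ryabko [4] proved that no procedure consistently decides whether two stationary ergodic paths have the same law. Gower-Winter, Groen and Krempl [3] argue that drift detection is ill-posed. The finite-horizon obstruction is the following variant of Example 1 in [1].

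**Example 1.** Draw a vector from $Q_f$, extend it periodically and shift it by a uniform offset. The resulting law $P$ is stationary and satisfies $Q_f\le 3nP$ on $\mathcal T$. Against all stationary streams, no drift has evidence above $\log(6n)$.

*All stationary Gaussian streams.* The closest statistical work we know is that of Pötscher and Preinerstorfer [8]. They give conditions under which regression tests admit critical values valid for every stationary Gaussian autocorrelation. Surrogate tests [9] obtain a stationary reference by randomizing Fourier phases. We know of no earlier work on the log-concave null.

*Research questions.* This leaves two questions.

1. How much evidence against $\mathcal L$ can one drifting path contain?
2. Can this evidence be collected without knowing the drift, and can changes beyond the mean be detected?

### 2.4 Tools

For a compact convex $B\subset\mathbb R^p$, let $H(B,r)$ be the logarithm of the least number of closed Euclidean balls of radius $r$ that cover $B$. With $\xi$ standard Gaussian, put

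$$\operatorname{cap}(B)=\inf_{r>0}\{r^2+H(B,r)\},\qquad \mathrm w(B)=\mathbb E\sup_{v\in B}\langle\xi,v\rangle,$$

$$\mathcal W(B)=(2\pi)^{-p/2}\int e^{-\operatorname{dist}(x,B)^2/2}\,dx .$$

The last quantity is a rescaled Wills functional. We use the following published facts.

* **(F1)** $\log\mathcal W(B)\le\mathrm w(B)$ [12, 13]. Dudley's bound gives $\mathrm w(B)\le C\int_0^\infty\sqrt{H(B,\varepsilon)}\,d\varepsilon$ [15].
* **(F2)** The vectors in $\mathbb R^p$ with supremum norm and total variation at most $V$ have entropy $H(\cdot,\varepsilon)\le CV\sqrt p/\varepsilon$. This is [15, Theorem 2.7.5], applied to a difference of monotone sequences.
* **(F3)** A real log-concave $Z$ satisfies $\mathbb P(|Z|>ta)\le\mathbb P(|Z|>a)^{(t+1)/2}$ for $t\ge1$ and $a>0$ [16].
* **(F4)** A log-concave vector $Y$ and a norm $\rho$ satisfy $\mathbb P\big(\rho(Y)<t(\mathbb E\rho(Y)^4)^{1/4}\big)\le Ct$ for $t>0$. This combines Borell's moment comparison [10] with Latała's small-ball bound [17].
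* **(F5)** If $Y$ is log-concave with covariance $T$ and $F$ is $1$-Lipschitz, then $\operatorname{Var}F(Y)\le C\|T\|_{\mathrm F}$, with the Frobenius norm. This is the isoperimetric bound of Lee and Vempala [18] together with Cheeger's inequality.

## 3 The Uncertainty Principle

### 3.1 Time Shifts and Their Convex Hull

For $-n\le s\le n$, let $f^{(s)}=(f_s,\dots,f_{s+n-1})$ be the *window* starting at $s$. Let $B_f\subset\mathbb R^n$ be the convex hull of the windows. Let $\tilde B_f\subset\mathbb R^{3n}$ be the convex hull of the $3n$ cyclic shifts of $f$.

**Theorem 1.** *Every $f\in\mathbb R^{\mathcal T}$ satisfies*

$$\frac{\operatorname{cap}(B_f)}{1024}\;\le\;\mathcal E(f)\;\le\;\log2+\inf_{r>0}\Big\{H(\tilde B_f,r)+C\int_0^r\sqrt{H(\tilde B_f,\varepsilon)}\,d\varepsilon\Big\}.$$

The lower bound combines a packing argument with the convexity step behind Anderson's inequality [20]. The upper bound uses the normalized maximum likelihood law of a convex Gaussian model. Mourtada [14] studied that law in universal coding, and its link to $\mathcal W$ and the covering estimate below are from his work. Here it serves as a stationary stream that imitates the drift.

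**Lemma 1.** *For every symmetric circulant $3n\times3n$ matrix $A$ with $0\prec A\preceq I$,*

$$\mathcal E(f)\le\log2-\log\det A+\log\mathcal W(A\tilde B_f).$$

*Proof.* Consider

$$u(x)=(2\pi)^{-3n/2}\exp\big(-\tfrac12\operatorname{dist}(Ax,A\tilde B_f)^2\big).$$

This function is log-concave and invariant under cyclic shifts. Its integral is $\Lambda=\mathcal W(A\tilde B_f)/\det A$. Draw a vector with density $u/\Lambda$ and extend it periodically. The resulting law $P$ belongs to $\mathcal L$.

Since $\operatorname{dist}(Ax,A\tilde B_f)\le\|x-f\|$, the density of $Q_f$ is at most $u$. Hence every test satisfies $\mathbb E_{Q_f}\varphi\le\Lambda\,\mathbb E_P\varphi$. ∎

*Proof of Theorem 1.* *Upper bound.* Intersecting $\tilde B_f$ with the balls of an optimal $r$-cover gives $e^{H(\tilde B_f,r)}$ convex pieces $B_i$. By definition, $\mathcal W(\tilde B_f)\le\sum_i\mathcal W(B_i)$. The entropy $H(B_i,\varepsilon)$ is at most $H(\tilde B_f,\varepsilon)$ and vanishes for $\varepsilon\ge r$. Apply (F1) to each piece and use Lemma 1 with $A=I$.

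*Lower bound.* We may assume $\operatorname{cap}(B_f)\ge1024\log2$. Put

$$r^2=\tfrac12\operatorname{cap}(B_f),\qquad\delta=r/2,\qquad M=\lceil e^{\delta^2/32}\rceil .$$

The definition of $\operatorname{cap}$ gives $H(B_f,r)\ge r^2$.

We first find a set $S$ of at most $M$ starting times such that $\operatorname{conv}\{f^{(s)}:s\in S\}$ contains points $v_1,\dots,v_M$ at mutual distances greater than $\delta$. Take a maximal family of windows with mutual distances greater than $\delta$. If it has at least $M$ members, choose $M$ of them.

Otherwise let $S$ index the whole family, and let $B'$ be its convex hull. Every window is within $\delta$ of the family, so every point of $B_f$ is within $\delta$ of $B'$. A maximal $\delta$-separated subset of $B'$ is therefore an $r$-net of $B_f$. It has at least $e^{r^2}$ points, and hence at least $M$.

Now let $u_{ij}=(v_j-v_i)/\|v_j-v_i\|$ and

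$$D=\{y\in\mathbb R^n:\langle y,u_{ij}\rangle\le\delta/2\text{ for all }i\ne j\}.$$

The sets $v_i+D$ are disjoint. Indeed, $v_i+y=v_j+y'$ with $y,y'\in D$ would give $\|v_j-v_i\|=\langle y-y',u_{ij}\rangle\le\delta$.

The test rejects if $X^{(s)}\in f^{(s)}+D$ for all $s\in S$. By a union bound, it fails to reject under $Q_f$ with probability at most

$$M^3e^{-\delta^2/8}\le8e^{-\delta^2/32}\le\tfrac12 .$$

Let $P\in\mathcal L$, and let $\alpha$ be the probability of rejection under $P$. All windows $X^{(s)}$ have the same log-concave law $\mu$, so $\mu(f^{(s)}+D)\ge\alpha$ for every $s\in S$. By (1), $\mu(v_i+D)\ge\alpha$ for every $i$. Disjointness gives $\alpha\le1/M$. Thus $\mathcal E(f)\ge\delta^2/32=\operatorname{cap}(B_f)/256$. ∎

Theorem 1 and Lemma 1 extend to stationary Gaussian noise with spectral density between $\sigma_-^2>0$ and $\sigma_+^2$, where standard white noise has density $1$. The lower bound then applies to $f/\sigma_+$, because it uses only Gaussian tail bounds. The upper bounds apply to $f/\sigma_-$, because the remaining noise can be added to both $Q_f$ and $P$.

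### 3.2 A Formula for Transient Drift

Call $f\ne0$ *transient* if it vanishes outside $\{0,\dots,n-1\}$. Its shape and amplitude are otherwise arbitrary. Its autocorrelation matrix is

$$G=\sum_sf^{(s)}f^{(s)\top},\qquad G_{ij}=\sum_tf_tf_{t+|i-j|}.$$

**Theorem 2.** *Let $f$ be transient, and let $K$ be the unique positive solution of*

$$K=\log\det\Big(I+\frac{G}{nK}\Big).$$

*Then*

$$cK\;\le\;\mathcal E(f)\;\le\;\log2+K\Big(\tfrac32+\sqrt{2\log 3n}\Big).$$

**Lemma 2.** *If a compact convex set $B$ contains an $m$-dimensional simplex of volume $V$, then $\log V\le\pi\operatorname{cap}(B)$.*

*Proof.* Since $\int_{\mathbb R^m}e^{-\pi\|x\|^2}dx=1$, a ball of radius $r$ meets the affine hull of the simplex in volume at most $e^{\pi r^2}$. Hence $\log V\le H(B,r)+\pi r^2$ for every $r$. ∎

*Proof of Theorem 2.* The function $L(\lambda)=\log\det(I+\lambda G)$ is increasing and concave, with $L(0)=0$. So $x-L(1/(nx))$ increases from $-\infty$ to $\infty$, and $K$ is its unique zero.

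*Lower bound.* Let $d$ solve $d=L(\lambda)$ with $\lambda=1/(8nd)$. Then $8d\ge L(1/(8nd))$, so $8d\ge K$.

For $S\subset\{-n+1,\dots,n-1\}$, let $\Delta_S$ be the Gram determinant of $(f^{(s)})_{s\in S}$, with $\Delta_\emptyset=1$. The Cauchy–Binet formula gives

$$e^d=\sum_S\lambda^{|S|}\Delta_S .$$

Under these weights the mean of $|S|$ is $\lambda L'(\lambda)\le d$. By Markov's inequality, the sets with $|S|\le2d$ carry at least half of the sum.

The window $f^{(-n)}$ is zero. So if $|S|=m$ and $\Delta_S>0$, then $B_f$ contains a simplex of volume $\sqrt{\Delta_S}/m!$. Lemma 2 gives $\Delta_S\le(m!)^2e^{2\pi\operatorname{cap}(B_f)}$. There are at most $(2n)^m/m!$ sets of size $m$, so

$$e^d\le2e^{2\pi\operatorname{cap}(B_f)}\sum_{m\le2d}(2n\lambda)^mm!\le2e^{2\pi\operatorname{cap}(B_f)}\sum_{m\ge0}(4n\lambda d)^m=4e^{2\pi\operatorname{cap}(B_f)}.$$

Theorem 1 and $\mathcal E(f)\ge\log2$ now yield $K\le8d\le C\mathcal E(f)$.

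*Upper bound.* Let $\tilde f_s$ be the cyclic shifts of $f$, and put $\tilde G=\sum_s\tilde f_s\tilde f_s^\top$. This matrix is circulant, and each of its three diagonal $n\times n$ blocks equals $G$. For $\lambda=1/(nK)$, Fischer's determinant inequality gives $\log\det(I+\lambda\tilde G)\le3K$.

Take $A=(I+\lambda\tilde G)^{-1/2}$, so that $-\log\det A\le3K/2$. The vectors $A\tilde f_s$ all have the same norm. Using $x/(1+x)\le\log(1+x)$, we get

$$\|A\tilde f_s\|^2=\frac1{3n}\operatorname{tr}\big(\tilde G(I+\lambda\tilde G)^{-1}\big)\le\frac{\log\det(I+\lambda\tilde G)}{3n\lambda}\le K^2 .$$

Thus $\mathrm w(A\tilde B_f)$ is the expected maximum of $3n$ centered Gaussians of variance at most $K^2$. It is at most $K\sqrt{2\log3n}$. Now apply (F1) and Lemma 1. ∎

### 3.3 Abrupt Changes

The experiments in [1] use jumps, as well as time shifts and slow-downs of periodic signals. For jumps, and for signals with finitely many harmonics, we obtain the exact order of the evidence.

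**Theorem 3.** *Let $\tau\in\{0,\dots,n\}$.*

*(a) For $f_t=\theta\mathbf 1[t\ge\tau]$ and $\kappa=(n\theta^2)^{1/3}$,*

$$c\min\{\kappa,n\}\le\mathcal E(f)\le\log2+C\kappa .$$

*(b) Let $g\ne g'$ be fixed sequences, each a finite sum of sinusoids. Let $f$ equal $g$ before $\tau$ and $g'$ from $\tau$ on. Then $\mathcal E(f)\asymp n^{1/3}$, with constants depending only on $g$ and $g'$.*

*Proof.* (a) Let $m=\lfloor\min\{\kappa,n\}/3\rfloor$. For the lower bound we may assume $m\ge1$. Put $b=\lfloor n/m\rfloor\ge n/(2m)$.

For $i=0,\dots,m$, some window equals $\theta$ on its last $ib$ coordinates and zero elsewhere. Consecutive differences of these windows are orthogonal and have squared norm $\theta^2b$. They therefore span a simplex of volume

$$\frac{(\theta^2b)^{m/2}}{m!}\ge\Big(\frac{\kappa^3}{2m^3}\Big)^{m/2}\ge e^m .$$

Lemma 2 and Theorem 1 give the lower bound.

Every element of $\tilde B_f$ has supremum norm and total variation at most $2|\theta|$. By (F2), $H(\tilde B_f,\varepsilon)\le C\kappa^{3/2}/\varepsilon$. The upper bound follows from Theorem 1 with $r=\sqrt\kappa$.

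(b) Constants now depend on $g$ and $g'$. Let $\omega_j$ run through their frequencies. A cyclic shift of $f$ has at most three pieces, each a translate of $g$ or $g'$. So every element of $\tilde B_f$ has the form

$$\sum_j\big(a_j(t)\cos\omega_jt+b_j(t)\sin\omega_jt\big),$$

where the coefficients have bounded supremum norm and total variation. By (F2), $H(\tilde B_f,\varepsilon)\le C\sqrt n/\varepsilon$, and the upper bound follows as in (a).

For the lower bound let $h=g'-g$. Summing geometric series shows that $\sum_{t=\tau}^{\tau+b-1}h_t^2\ge cb$ for all large $b$, uniformly in $\tau$. As in (a), take the windows of $f-g$ that contain exactly $0,b,\dots,mb$ times from $\tau$ on. Each nonzero one has squared norm at least $cb$ on a block where all previous ones vanish. Their simplex therefore has volume at least $(cb)^{m/2}/m!$. With $m$ a small multiple of $n^{1/3}$ and $b=\lfloor n/m\rfloor$, Lemma 2 gives $\operatorname{cap}(B_{f-g})\ge cn^{1/3}$ for large $n$.

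Finally, $B_{f-g}\subset B_f-B_g$, and $B_g$ has bounded dimension and diameter $O(\sqrt n)$. Hence $H(B_{f-g},r+1)\le H(B_f,r)+C\log n$, and so

$$\operatorname{cap}(B_{f-g})\le2\operatorname{cap}(B_f)+C\log n .$$

Theorem 1 completes the proof. ∎

The exponent has the same origin as the cube root in isotonic regression. The convex hull of the shifted jumps contains staircases with $m$ steps of height about $\theta/m$ and length $n/m$. Their individual steps remain visible in the noise as long as $n\theta^2/m^3\gtrsim1$.

**Example 2.** Both bounds of Theorem 2 are attained in order.

For the box $f=\mathbf 1_{[0,n)}$, the proof of Theorem 3(a) gives $\mathcal E(f)\le Cn^{1/3}$. Here $G$ dominates the matrix $(\min\{i,j\})_{i,j\le n}$, whose $j$th largest eigenvalue is at least $n^2/(\pi j)^2$. So $K\ge\sum_{j\le n}\log\big(1+n/(\pi^2j^2K)\big)$, which forces $K\ge cn^{1/3}$. Thus $\mathcal E(f)\asymp K$.

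For a single spike of height $\sqrt n$, we have $G=nI$ and $K\asymp\sqrt n$. Consider averages of $j=\lceil\sqrt{n/\log n}\rceil$ distinct nonzero windows. By the Gilbert–Varshamov bound, $e^{cj\log n}$ of them have mutual distances at least $\sqrt{n/(2j)}$. Hence $\operatorname{cap}(B_f)\ge c\sqrt{n\log n}$ and $\mathcal E(f)\asymp K\sqrt{\log n}$.

## 4 Detecting Unknown Drift

### 4.1 A Self-Normalized Detector

The detector rests on the following inequality, which holds uniformly over $\mathcal L$.

**Lemma 3.** *If $Z$ has law in $\mathcal L$, then for all $t\in\mathbb Z$, $N\ge1$ and $x>0$,*

$$\mathbb P\Big(|Z_t|>\frac xN\sum_{|s-t|<N}|Z_s|\Big)\le2e^{-x/11}.$$

*Proof.* Let $V$ be real and log-concave, and let $a>0$ satisfy $a\ge e\,\mathbb E|V|$. Markov's inequality and (F3) give $\mathbb P(|V|>ua)\le e^{-(u+1)/2}$ for $u\ge1$. Integrating,

$$\mathbb Ee^{|V|/(4a)}\le e^{1/4}+e^{-3/4}<2. \tag{2}$$

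Put $U=\sum_{s=1}^N|Z_s|$ and $k=x/(4e)$. A log-concave law with an atom is a point mass, so we may assume $U>0$ almost surely. Then there is a $\lambda>0$ with $\mathbb Ee^{-\lambda U}=e^{-k}$.

Let $\nu$ have density $e^{k-\lambda U}$ with respect to the law of $(Z_1,\dots,Z_N)$. Since $U$ is a convex function of this vector, $\nu$ is log-concave. From $\mathbb E_\nu e^{\lambda U-k}=1$ and Jensen's inequality we get $\lambda\mathbb E_\nu U\le k$. Hence some $j\le N$ satisfies $\mathbb E_\nu|Z_j|\le k/(\lambda N)$.

Apply (2) under $\nu$ with $a=ek/(\lambda N)=x/(4\lambda N)$. This gives

$$\mathbb P(N|Z_j|>xU)\le\mathbb Ee^{\lambda N|Z_j|/x-\lambda U}=e^{-k}\,\mathbb E_\nu e^{\lambda N|Z_j|/x}\le2e^{-k}.$$

For $t=j$, the event in the lemma is contained in the event on the left. By stationarity its probability is the same for every $t$. Finally, $4e<11$. ∎

Fix $\alpha\in(0,1)$ and $N=\lceil n/2\rceil$. For each $b\in\{1,2,4,\dots\}$ with $b\le n/2$, define

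$$Z^b_t=\frac1b\sum_{i=0}^{b-1}(X_{t+i}-X_{t-1-i}),\qquad x_b=11\log\frac{4n^2}{\alpha b^2}.$$

The detector raises an alarm if, for some such $b$ and some $t\in(b\mathbb Z\cap[0,n])\cup\{n\}$,

$$|Z_t^b|>\frac{x_b}N\sum_{|s-t|<N}|Z^b_s| .$$

It uses only observations in $\mathcal T$ and takes $O(n\log n)$ operations.

**Theorem 4.** *The detector has level at most $\alpha$. Suppose that $X_t=\mu+\theta\mathbf 1[t\ge\tau]+\xi_t$ with $\tau\in\{0,\dots,n\}$, and that $\mathbb E(\sum_{t\in J}\xi_t)^2\le\sigma^2|J|$ for every interval $J$. Then the detector raises an alarm with probability at least $0.9$ whenever*

$$\min\{(n\theta^2/\sigma^2)^{1/3},\,n\}\ge C\log(2/\alpha).$$

*Proof.* Under the null, each $Z^b$ has law in $\mathcal L$. By Lemma 3, a given pair $(b,t)$ raises an alarm with probability at most $\alpha b^2/(2n^2)$. There are at most $2n/b$ grid points for each $b$, and $\sum_bb\le n$. So the level is at most $\alpha$.

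For the power, take $k\in[2,n]$ and choose $b$ with $n/(2k)<b\le n/k$. We have

$$Z^b_s=\theta\,(1-|s-\tau|/b)_++\zeta_s ,$$

where $\zeta$ is the filtered noise. Suppose that

$$\mathbb E|\zeta_s|\le3|\theta|/k\quad\text{for all }s. \tag{3}$$

Let $t$ be a grid point within $b/2$ of $\tau$. Then $\mathbb P(|Z_t^b|<|\theta|/4)\le12/k$, and

$$\mathbb E\,\frac1N\sum_{|s-t|<N}|Z^b_s|\le\frac{|\theta|b}N+\frac{6|\theta|}k\le\frac{8|\theta|}k .$$

By Markov's inequality, the probability of no alarm is at most

$$\frac{12+32x_b}k\le\frac{12+352\log(16k^2/\alpha)}k . \tag{4}$$

Now let $k$ be the minimum in the statement. Then $\mathbb E|\zeta_s|\le2\sigma/\sqrt b\le2\sigma\sqrt{2k/n}\le3|\theta|/k$, so (3) holds. For a large enough universal $C$, the bound (4) is at most $0.1$. ∎

Theorems 3(a) and 4 give the last row of the table in the introduction. For $e^{-cn}\le\alpha\le1/4$, the smallest jump in the middle third that can be detected with power $1/2$ in Gaussian white noise has order $\sigma\sqrt{\log^3(1/\alpha)/n}$. Knowing $\tau$, $\theta$ and $\sigma$ does not improve this order.

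### 4.2 Changes Beyond the Mean

For general changes we need error bars that can be computed from the path. For $y\in\mathbb R^m$, extended by zeros, let $\hat y(\omega)=\sum_ty_te^{-it\omega}$ and define $\rho$ by

$$\rho(y)^4=\sum_k\Big(\sum_ty_ty_{t+k}\Big)^2=\int_{-\pi}^{\pi}|\hat y(\omega)|^4\,\frac{d\omega}{2\pi}.$$

The second expression shows that $\rho$ is a norm.

**Lemma 4.** *Let $Y$ consist of $m\ge2$ consecutive values of a centered stream in $\mathcal L$. For every $1$-Lipschitz $F$ and $\alpha\in(0,1)$,*

$$\mathbb P\big(|F(Y)-\mathbb EF(Y)|>C_0\,\alpha^{-3/2}m^{-1/4}\rho(Y)\big)\le\alpha ,$$

*where $C_0$ is universal.*

*Proof.* Let $r_k$ be the autocovariances, and let $T_j$ be the covariance matrix of $j$ consecutive values. The Frobenius norm of a positive semidefinite matrix is at most the sum of those of its diagonal blocks. With $h=\lceil m/2\rceil$, this gives

$$\|T_m\|_{\mathrm F}^2\le4\|T_h\|_{\mathrm F}^2\le4m\sum_{|k|<h}r_k^2\le\frac{16}m\sum_{|k|<m}(m-|k|)^2r_k^2\le\frac{16}m\,\mathbb E\rho(Y)^4 .$$

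The last step is Jensen's inequality.

By (F4), $\|T_m\|_{\mathrm F}^{1/2}\le C\alpha^{-1}m^{-1/4}\rho(Y)$ outside an event of probability $\alpha/2$. By (F5) and Chebyshev's inequality, $|F(Y)-\mathbb EF(Y)|\le C\alpha^{-1/2}\|T_m\|_{\mathrm F}^{1/2}$ outside another such event. ∎

Call a stream *regular* if it is stationary and ergodic, has finite variance, and the spectral measure of its autocovariance has no atoms. By Wiener's lemma, the last condition is equivalent to $j^{-1}\sum_{|k|<j}r_k^2\to0$. A regular stream need not be log-concave.

**Theorem 5.** *(a) For each $\alpha\in(0,1)$ there are tests $\varphi_n$, each of level at most $\alpha$, with the following property. Let $X'$ and $X''$ be regular streams with different laws, coupled in any way. Let $X$ follow $X'$ before a time $\tau_n\in\{0,\dots,n\}$ and $X''$ from then on. Then $\mathbb E\varphi_n(X)\to1$.*

*(b) A stream in $\mathcal L$ is ergodic if and only if its spectral measure has no atoms. In particular, (a) applies to any two different ergodic laws in $\mathcal L$.*

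Part (b) extends the classical ergodicity criterion for Gaussian processes [19].

*Proof.* (a) We may assume $n\ge3$. Let $Y,Y'\in\mathbb R^m$, with $m=n-1$, be the increments of the first and last windows of $X$. Fix bounded $1$-Lipschitz functions $g_i:\mathbb R^{k_i}\to\mathbb R$, $i\ge1$, whose expectations determine all finite-dimensional laws. For $k_i\le m$, the function

$$F_i(y)=\frac1m\sum_{t=1}^{m-k_i+1}g_i(y_t,\dots,y_{t+k_i-1})$$

is $\sqrt{k_i/m}$-Lipschitz. Put $\alpha_i=2^{-i-2}\alpha$. The test rejects if the detector of Theorem 4 raises an alarm at level $\alpha/2$, or if for some $i$ with $k_i\le m$,

$$|F_i(Y)-F_i(Y')|>C_0\,\alpha_i^{-3/2}\sqrt{k_i}\;m^{-3/4}\big(\rho(Y)+\rho(Y')\big). \tag{5}$$

Under the null, the increments form a centered stream in $\mathcal L$, and $\mathbb EF_i(Y)=\mathbb EF_i(Y')$. By Lemma 4, the level is at most $\alpha/2+2\sum_i\alpha_i=\alpha$.

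Suppose first that the two means differ by $\theta\ne0$. By the mean ergodic theorem, centered sums of either stream over at most $b$ consecutive times are $o(b)$ in $L^1$, uniformly in their position. So for each fixed $k$, condition (3) holds for all large $n$. Letting $k\to\infty$ in (4) shows that the power tends to one.

Suppose next that both means equal $\mu$. For either stream, the ergodic theorem gives

$$X_t-\mu=\lim_{j\to\infty}\frac1j\sum_{i=1}^j(X_t-X_{t+i})\quad\text{almost surely}.$$

The two increment processes must therefore have different laws. Hence, for some $i$, the left side of (5) converges in probability to a positive constant.

It remains to show that $m^{-3/4}\rho(Y)\to0$ in probability; the argument for $Y'$ is the same. The increment process is regular. Write $r_k$ for its autocovariances, and put $\hat r_k=m^{-1}\sum_tY_tY_{t+k}$, so that $\hat r_k\to r_k$ in probability. For fixed $j$, Parseval's identity and van der Corput's inequality give

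$$\frac{\rho(Y)^4}{m^3}\le\hat r_0\,\sup_\omega\frac{|\hat Y(\omega)|^2}{m^2}\le\hat r_0\,\frac{m+j}{mj}\sum_{|k|<j}|\hat r_k|\;\longrightarrow\;\frac{r_0}j\sum_{|k|<j}|r_k| .$$

By Wiener's lemma, this limit tends to zero as $j\to\infty$.

(b) If there are no atoms, Wiener's lemma gives $\|T_m\|_{\mathrm F}=o(m)$. By (F5), the time average of any Lipschitz function of $k$ consecutive values has variance $O(k\|T_m\|_{\mathrm F}/m)$, which tends to zero. Such functions are dense in $L^2$, so the stream is ergodic.

Conversely, suppose there is an atom at $\omega$. The $L^2$ limit

$$V=\lim_{m\to\infty}\frac1m\sum_{t=1}^m(X_t-\mathbb EX_0)e^{-it\omega}$$

is then centered, nonzero and log-concave as a vector in $\mathbb R^2$. Its modulus is shift invariant, so ergodicity would force $V$ to lie on a circle of positive radius. A log-concave law has convex support, so $V$ would be constant. This contradicts $\mathbb EV=0$. ∎

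## 5 Conclusion

The gap between drift and non-stationarity identified in [1] narrows substantially for log-concave streams. Stationarity is then testable on one finite path without any assumption on the strength of dependence. The evidence in a mean drift is bounded on both sides through the convex hull of its time shifts. For a fixed jump in the middle third and Gaussian white noise, it grows like $n^{1/3}$. This compares with order $n$ when the noise is known and at most $\log(6n)$ under stationarity alone.

Several questions remain. For general transient drift our bounds differ by a factor of order $\sqrt{\log n}$. Example 2 shows that neither side can be improved to match the other, so an exact formula needs more than $K$. We have treated real-valued streams and changes away from the ends of the horizon, whereas online monitoring calls for a one-sided version of Lemma 3. Our constants are conservative, and we report no experiments.

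Finally, log-concavity is itself an assumption. An alarm may be caused by a stationary stream that switches regimes at rare random times. Under the path-wise view of [1], such an alarm is the desired outcome.
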